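# Minimax Limits of Pooling across Structural Breaks in High-Dimensional Functional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how accurately the covariance operators of the factor curves can be estimated when the loadings of a functional factor model have structural breaks. We consider $r$ independent Gaussian factors with $\kappa$-Hölder covariances, independent periods, normalized loadings, and errors that are independent across $n$ equispaced observation points. For known segments of lengths $T_1,\dots,T_{m+1}$, the minimax rate is $(\sum_kT_k^r)^{-1/(2r)}+n^{-\kappa}$, whatever the cross-sectional dimension. The effective sample size is thus the $\ell^r$ norm of the lengths, which can be far smaller than their sum $T$. It becomes the $\ell^j$ norm when at most $j$ factors can have nearly equal covariances, and we obtain the rate for every degree of separation. If the dates are unknown and only a lower bound $\delta$ on the lengths is given, the minimax rate is that of known segments of length $\delta$. It is attained without locating any break. In particular, well separated covariances can be estimated at the rate $T^{-1/2}+n^{-\kappa}$ even if the loadings change in every period. Under an eigengap condition, the same rates are minimax for the leading eigenfunctions.

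*Key words and phrases:* Characteristic polynomial, functional factor model, functional principal component analysis, minimax lower bound, structural break.

## 1. Introduction

Functional factor models describe a large panel of curves through a few latent curves and a matrix of scalar loadings. Wen and Lin (2022) gave each factor its own Karhunen–Loève expansion and estimated the factor-specific eigenfunctions. Over a long record, however, the loadings are unlikely to stay constant. Ma and Su (2018) treated an unknown number of loading breaks for vector data. Xu, Su, Liu and You (2025) treated the functional case in three steps: they compare the loadings of consecutive periods, apply the wild binary segmentation of Fryzlewicz (2014), and refit the model in each segment.

For a segment of length $T_k$ in a panel of $N$ series, the proof of Theorem 8 of Xu et al. (2025) bounds the error of the eigenfunctions, apart from a quadrature term, by
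$$O_p\{K^{1/2}\varphi\,(T_k^{-1/2}+N^{-1/2})+K^{1/2}\varphi^{-\kappa}\}.$$
Here $K$ is the number of components, $\varphi$ the number of splines and $\kappa$ the smoothness. If only the loadings break, all segments carry information about the same eigenfunctions. One might therefore hope to reach $T^{-1/2}+n^{-\kappa}$, the rate for a single process observed on a common grid (Belhakem et al., 2021; see also Bourarach et al., 2026, and Holzmann and Wilk, 2026). The obstacle is that each segment reveals the factors only up to its own rotation.

We determine exactly how much pooling can gain, for independent Gaussian factors, independent periods and errors that are independent along the grid. The contributions are threefold.

First, we prove a lower bound in which $T$ is replaced by $(\sum_kT_k^r)^{1/r}$. It holds even without noise and with known dates and loading spaces. In the worst case, pooling $m+1$ equal segments reduces the sampling error only by the factor $(m+1)^{-1/(2r)}$. With five factors, halving this rate takes $1024$ times as many segments.

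Second, we attain the bound, without logarithmic factors and uniformly in $N$, for every partition and every degree of separation between the factors.

Third, we find the minimax rate when only a minimum spacing of the breaks is known. The estimator rests on an identity that removes the bias caused by a break of unknown position and size.

The closest rates that we know of concern finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). In particular, Hundrieser et al. (2025) use elementary symmetric polynomials to deconvolve $r$ equally weighted atoms. They obtain the exponents $1/(2r)$ and $1/(2j)$, as well as rates for approaching clusters. Our exponents agree with theirs when every segment has length one. Here, however, the atoms are operators, they are mixed by rotations, and the rate depends on all the segment lengths.

Several of our tools also have precedents. Averaging over a group and matching low-order invariants comes from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). Kong and Valiant (2017) estimate spectral polynomials without bias, and Doss et al. (2023) compare finite configurations through one-dimensional projections. Hao, Niu and Xiao (2023) estimate a variance without bias in the presence of unlocated, well-spaced mean changes.

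Section 2 gives the model and the estimators, Section 3 states the theory, and Section 4 concludes. All proofs are in Section S1.

## 2. Model and Estimation

### 2.1 The model

We observe the $N$-vectors
$$X_t(s_l)=\lambda_tf_t(s_l)+u_t(s_l),\qquad s_l=l/n,\quad l=1,\dots,n,\quad t=1,\dots,T,\tag{2.1}$$
where $f_t=(f_{t1},\dots,f_{tr})^\top$. The periods are partitioned into intervals $I_1,\dots,I_{m+1}$ of lengths $T_k\ge1$, and $\lambda_t=\alpha_k$ for $t\in I_k$. The factor $f_{tq}$ has a covariance kernel $C_q$ that does not depend on $t$. We identify $C_q$ with an operator on $L^2[0,1]$, with eigenvalues $\rho_{q1}\ge\rho_{q2}\ge\cdots$ and eigenfunctions $\phi_{q1},\phi_{q2},\dots$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm.

Fix $\kappa>0$ and $L\ge1$. The $\kappa$-Hölder norm of a function is the sum of the sup norms of its derivatives of orders $0,\dots,\lceil\kappa\rceil-1$ and the Hölder constant, with exponent $\kappa-\lceil\kappa\rceil+1$, of the last of these. Let $\mathcal C$ be the set of tuples $C=(C_1,\dots,C_r)$ of covariance kernels such that $\|C_q\|\ge1$ and each $C_q(\cdot,s)$ has $\kappa$-Hölder norm at most $L$.

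For $1\le j\le r$ and $0<g\le1$, let $\mathcal C(j,g)\subset\mathcal C$ consist of the tuples in which any $j+1$ members include two at distance at least $g$ in operator norm. Thus $\mathcal C(r,g)=\mathcal C$, while $\mathcal C(1,g)$ requires all pairs to be separated. The order of the factors is not identified, so we use the loss
$$d(\hat C,C)=\min_\pi\max_q\|\hat C_{\pi(q)}-C_q\|,$$
where $\pi$ ranges over permutations.

The sampling part of the minimax rate will be
$$\epsilon=\min\Big[\Big(\sum_kT_k^r\Big)^{-1/(2r)},\ \Big\{\sum_kT_k^j(1\wedge T_kg^2)^{r-j}\Big\}^{-1/(2j)}\Big].\tag{2.2}$$
Put $\bar g=\max(g,\epsilon)$ and $w_k=(T_k\epsilon^2)^j(1\wedge T_k\bar g^2)^{r-j}$. Then
$$T_k\epsilon^2\le1,\qquad\sum_kw_k=1.\tag{2.3}$$
Indeed, let $\epsilon_*$ be the first entry of (2.2), so that $T_k\epsilon_*^2\le1$. The second entry is nonincreasing in $g$ and equals $\epsilon_*$ at $g=\epsilon_*$. Hence either $\epsilon=\bar g=\epsilon_*$, or $\epsilon$ is the second entry and $\bar g=g$. Both cases give (2.3).

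### 2.2 A polynomial that does not depend on the loadings

For $\|v\|\le1$ and complex $z$, define
$$a_q(v)=\langle C_qv,v\rangle,\qquad P_C(z,v)=\prod_{q=1}^r\{z-a_q(v)\}.$$
We estimate $P_C$ directly and never estimate the loadings.

For $\nu=1,\dots,2r$, consider the subgrid $\{s_l:l\equiv\nu\bmod2r\}$. Let $(\Pi_\nu x)(s)$ be the value at $s$ of the Lagrange polynomial that interpolates $x$ at the $\lceil\kappa\rceil$ points of this subgrid nearest to $s$, with ties broken to the left. Set
$$Y_{t\nu}=N^{-1/2}\Pi_\nu X_t,\qquad y_{t\nu}(v)=\int Y_{t\nu}(s)v(s)\,ds,\qquad M_t(s,s')=Y_{t1}(s)Y_{t2}(s')^\top.$$

For an $N\times N$ matrix $W$, write $|W|_*^2=\|W\|_F^2+(\operatorname{tr}W)^2$. For a matrix-valued kernel $M$, write
$$\|M\|_*^2=\iint|M(s,s')|_*^2\,ds\,ds',\qquad M(v)=\iint M(s,s')v(s)v(s')\,ds\,ds'.$$

Let $e_h(W)$ be the sum of the principal minors of order $h$, with $e_0=1$, and let
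$$\psi_z(W)=\sum_{h=0}^{2r}(-1)^he_h(W)z^{r-h}.$$
On matrices of rank $r$ the terms with $h>r$ vanish. They are included because they control the noise outside the loading space.

Let $\Psi_z(W_1,\dots,W_{2r})$ be the polar form of $\psi_z$. This is the unique symmetric function that is affine in each argument and satisfies $\Psi_z(W,\dots,W)=\psi_z(W)$. If $T_k\ge2r$, take $2r$ disjoint blocks of $\lfloor T_k/(2r)\rfloor$ periods in $I_k$. With $\bar M_b$ the average of $M_t$ over block $b$, put
$$\hat P_k(z,v)=\Psi_z\{\bar M_1(v),\dots,\bar M_{2r}(v)\}.$$

### 2.3 An estimator that tolerates a break in every period

Let $\mu_h(x)=E(\sum_qx_q\zeta_q^2)^h$, where the $\zeta_q$ are independent standard normal variables. The corresponding cumulant is $2^{h-1}(h-1)!\sum_qx_q^h$. By Newton's identities and the moment-cumulant formula, we can fix constants $\beta_{\mathbf h}$ such that
$$\prod_{q=1}^r(z-x_q)=\sum_{\mathbf h}\beta_{\mathbf h}z^{r-|\mathbf h|}\mu_{h_1}(x)\cdots\mu_{h_r}(x).\tag{2.4}$$
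The sum is over nonnegative integer vectors with $|\mathbf h|=\sum_ih_i\le r$. For $r=2$, the right side is $z^2-\mu_1z+(3\mu_1^2-\mu_2)/4$.

Given distinct periods $t_1,\dots,t_r$, let $t(1),\dots,t(|\mathbf h|)$ be the list in which $t_i$ appears $h_i$ times. In (2.4), replace the product of moments by
$$\operatorname*{Ave}_\pi\ \prod_{i=1}^{|\mathbf h|}y_{t(i),\pi(2i-1)}(v)^\top y_{t(i),\pi(2i)}(v),\tag{2.5}$$
where the average is over all permutations of $\{1,\dots,2r\}$. Let $\hat P_0(z,v)$ be the mean of the resulting expression over $\lfloor T/r\rfloor$ disjoint groups of $r$ periods.

### 2.4 Pooling

**Known dates.** We use
$$\hat P=\sum_{k:T_k\ge2r}w_k\hat P_k+\Big(\sum_{k:T_k<2r}w_k\Big)\hat P_0,\qquad\sigma_i=\Big(\sum_kw_k^2T_k^{-i}\Big)^{1/2}.\tag{2.6}$$

**Unknown dates.** Suppose we know only an integer $\delta\ge1$ such that $\min_kT_k\ge\delta$. Put $\sigma_i=(T\delta^{i-1})^{-1/2}$. If $\delta<16r$, set $\hat P=\hat P_0$.

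Otherwise let $\tau=\lfloor\delta/(16r)\rfloor$ and $D=2r$. Cut the record into $B=\lfloor T/\{(4D-1)\tau\}\rfloor$ consecutive windows, each made of $4D-1$ blocks of length $\tau$. Within a window, denote the block averages of $M_t$, in time order, by
$$\bar M_1^-,\dots,\bar M_D^-,\qquad\bar M_1,\dots,\bar M_{2D-1},\qquad\bar M_1^+,\dots,\bar M_D^+.$$
We call the middle $2D-1$ blocks the core. Suppressing $v$, define for each window
$$\tilde P=\sum_{l=1}^D\Psi_z(\bar M_1,\dots,\bar M_{l-1},\bar M_D,\bar M_{D+l},\dots,\bar M_{2D-1})-\sum_{l=1}^{D-1}\Psi_z(\bar M_1,\dots,\bar M_l,\bar M_{D+l},\dots,\bar M_{2D-1})\tag{2.7}$$
and
$$\Gamma=\prod_{b=1}^D\big(1+\tau\|\bar M_b^+-\bar M_b^-\|_*^2\big)^{-1/2}.$$
Indexing the windows by $k$, set $\hat P=\sum_k\Gamma_k\tilde P_k/\sum_k\Gamma_k$. A single break leaves the mean of (2.7) unchanged. It may inflate the variance, and the weight $\Gamma$ compensates for this.

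### 2.5 Recovering the covariance operators

Let $c_*=1/(405r^8)$, $Z=\{z\in\mathbb C:c_*/2\le|z|\le L+1\}$ and $\omega_i=\sigma_i+n^{-i\kappa}$. Define
$$V_C(z,v)=\sum_{\emptyset\ne J\subset\{1,\dots,r\}}\omega_{|J|}\prod_{q\notin J}|z-a_q(v)|,\qquad R(C)=\sup_{z\in Z,\ \|v\|\le1}\frac{|\hat P(z,v)-P_C(z,v)|}{V_C(z,v)}.$$
Since $V_C\ge\omega_r>0$, the function $R$ is continuous in operator norm. The estimator $\hat C$ is the first member of a fixed dense sequence in $\mathcal C$ with $R(\hat C)<\inf_{\mathcal C}R+1$.

## 3. Theoretical Properties

**Assumption 1.** The number $r$ is known, $N\ge r$, $T\ge r$ and $n\ge2r\lceil\kappa\rceil$. The loadings are nonrandom, and $N^{-1}\alpha_k^\top\alpha_k=\mathbb I_r$ for every $k$.

**Assumption 2.** The $f_{tq}$ are centered Gaussian processes, independent over $t$ and $q$, and $C\in\mathcal C$.

**Assumption 3.** The vectors $u_t(s_l)$ are centered, independent over $(t,l)$ and independent of the factors. Their entries have variance at most $L$.

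The normalization in Assumption 1 is the one used by Xu et al. (2025). Assumption 3 permits arbitrary cross-sectional dependence and heteroskedasticity. Nothing is assumed about the sizes of the breaks. Below, $A$ and $c$ are positive constants that depend only on $(r,\kappa,L)$, and $L_0$ depends only on $(r,\kappa)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $L\ge L_0$. Fix the partition, the error distribution and the column space of each $\alpha_k$, and let all of them be known. Then*
$$\inf_{\hat C}\sup E\,d(\hat C,C)\ge c(\epsilon+n^{-\kappa}),$$
*where the infimum is over all estimators and the supremum is over $C\in\mathcal C(j,g)$ and the loadings. The same bound holds for the leading eigenfunctions under the loss*
$$\min_\pi\max_q\min_\pm\|\hat\phi_{\pi(q)1}\pm\phi_{q1}\|.$$
*Both bounds hold with the supremum restricted to tuples satisfying $\rho_{q1}-\rho_{q2}\ge1$ for all $q$.*

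**Theorem 2.** *Suppose that Assumptions 1–3 hold and the partition is known. For every $C\in\mathcal C(j,g)$, the estimator based on (2.6) satisfies*
$$E\,d(\hat C,C)\le A(\epsilon+n^{-\kappa}).$$

For unknown dates, put
$$\epsilon_\delta=\min\Big[(T\delta^{r-1})^{-1/(2r)},\ \{T\delta^{j-1}(1\wedge\delta g^2)^{r-j}\}^{-1/(2j)}\Big].$$
This is (2.2) evaluated for $T/\delta$ segments of length $\delta$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Let the number and dates of the breaks be unknown, subject to $\min_kT_k\ge\delta$ for a known integer $1\le\delta\le T$. The estimator for unknown dates, which uses neither $j$ nor $g$, satisfies*
$$E\,d(\hat C,C)\le A(\epsilon_\delta+n^{-\kappa})$$
*for every $C\in\mathcal C(j,g)$. If $L\ge L_0$, every estimator has risk at least $c(\epsilon_\delta+n^{-\kappa})$ for some such partition, loadings and $C$.*

**Corollary 1.** *In Theorem 2 or 3, relabel the $\hat C_q$ so as to attain $d(\hat C,C)$, and let $\eta$ be $\epsilon+n^{-\kappa}$ or $\epsilon_\delta+n^{-\kappa}$, respectively. Then $E\max_{q,l}|\hat\rho_{ql}-\rho_{ql}|\le A\eta$. If $\rho_{ql}$ is simple and at distance $\Delta_{ql}>0$ from the rest of the spectrum of $C_q$, then*
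$$E\min_\pm\|\hat\phi_{ql}\pm\phi_{ql}\|\le A\eta/\Delta_{ql}.$$
*For $L\ge L_0$, the minimax rate for the leading eigenfunctions, over the tuples in $\mathcal C(j,g)$ with all $\rho_{q1}-\rho_{q2}\ge1$, is $\eta$.*

Table 1: Minimax rates for fixed $g$. The term $n^{-\kappa}$ is added to each entry.

| Covariances | Known dates | Unknown dates, spacing $\delta$ |
|---|---|---|
| Unrestricted | $(\sum_kT_k^r)^{-1/(2r)}$ | $(T\delta^{r-1})^{-1/(2r)}$ |
| At most $j$ close together | $(\sum_kT_k^j)^{-1/(2j)}$ | $(T\delta^{j-1})^{-1/(2j)}$ |
| All separated | $T^{-1/2}$ | $T^{-1/2}$ |

**Remark 1.** The usual identification condition requires distinct traces of the $C_q$. Any fixed tuple in $\mathcal C$ with this property lies in some $\mathcal C(1,g)$, so the last row applies, even with $\delta=1$. By contrast, Theorem 1 with $m=0$ shows that no estimator based on segment $k$ alone can beat $T_k^{-1/2}$ uniformly. The gain depends on the separation: for $r\ge2$, $j=1$ and $T/\delta\to\infty$, we have $\epsilon_\delta\asymp T^{-1/2}$ if and only if $g\gtrsim\delta^{-1/2}$.

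**Remark 2.** The upper bounds need normality only for $\hat P_0$. If all $T_k\ge2r$ in Theorem 2, or $\delta\ge16r$ in Theorem 3, the proofs apply to any independent centered $f_t$ whose components are uncorrelated processes with covariances $C_q$ and $Ef_{tq}^4(s)\le3L^2$.

## 4. Conclusion

Under Assumptions 1–3, segmentwise refitting can be improved to the rates in Table 1 and no further, and no term in $N$ is needed. The lower bound also applies to every larger model, including those with dependent factors or errors. We have not proved the upper bounds under serial dependence. The minimization in Section 2.5 shows that the rates are attainable, but we do not claim that it can be carried out efficiently.

## S1 Proofs

We first fix notation. The constants $A$ and $c$ may change from line to line. We write $[r]=\{1,\dots,r\}$, and $e_i(x)$ is the $i$th elementary symmetric polynomial of a vector $x$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products and does not increase when the same random map is applied to both laws. The total variation distance is at most $H$.

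For $a\in[0,\infty)^p$, let $Q_\tau(a)$ be the law of $(Ox_1,\dots,Ox_\tau)$. Here the $x_t$ are independent $N(0,\mathbb I_p+\operatorname{diag}a)$ vectors, and $O$ is an independent Haar orthogonal matrix.

**Lemma C.1.** *There is $c_0\in(0,1]$, depending only on $r$, such that for all $p\le r$, $\tau\ge1$ and $a,\tilde a\in[0,c_0\tau^{-1/2}]^p$,*
$$H^2\{Q_\tau(a),Q_\tau(\tilde a)\}\le A\sum_{i=1}^p\tau^i\{e_i(a)-e_i(\tilde a)\}^2.$$

**Proof of Lemma C.1:** Expectations and $L^s$ norms in this proof refer to the standard normal law $Q_\tau(0)$. For complex $u$ with $\max_q|u_q|<1/10$, put $a=u/\sqrt\tau$, $b_q=a_q/(1+a_q)$ and
$$\ell_u(x)=\prod_{t,q}(1+a_q)^{-1/2}\exp(b_qx_{tq}^2/2),\qquad\bar\ell_u(x)=\int\ell_u(O^\top x_1,\dots,O^\top x_\tau)\,dO.$$
For real $u\ge0$, the function $\bar\ell_u$ is the density of $Q_\tau(a)$. For $s\in\{4,-2\}$,
$$E|\ell_u|^s=\prod_q\big\{|1+a_q|^s(1-s\operatorname{Re}b_q)\big\}^{-\tau/2}\le A,$$
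because the logarithm of the expression in braces is $O(|a_q|^2)$. Jensen's inequality and rotation invariance give $\|\bar\ell_u\|_4\le A$ and, for real $u$, $\|1/\bar\ell_u\|_2\le A$.

Take $\varphi$ with $\|\varphi\|_{4/3}\le1$, and let $F(u)=E\varphi\bar\ell_u$. Then $|F|\le A$. The function $F$ is symmetric, because permutation matrices are orthogonal. It is holomorphic, because $|\bar\ell_u(x)|$ is dominated by a multiple of $\exp(\sum x_{tq}^2/18)\in L^4$.

By symmetry, $F(u)=\tilde F\{e_1(u),\dots,e_p(u)\}$. The function $\tilde F$ is defined and continuous on a polydisc about the origin whose radius depends only on $r$. It is holomorphic where the discriminant is nonzero, and hence everywhere by Riemann's extension theorem. Cauchy's estimate bounds its derivatives by $A$ on the polydisc of half the radius.

Taking the supremum over $\varphi$, we obtain for $u,\tilde u\in[0,c_0]^p$ and small $c_0$
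$$\|\bar\ell_u-\bar\ell_{\tilde u}\|_4\le A\sum_i|e_i(u)-e_i(\tilde u)|.$$
Since $e_i(u)=\tau^{i/2}e_i(a)$, the lemma follows from
$$H^2\le E\{(\bar\ell_u-\bar\ell_{\tilde u})^2/\bar\ell_u\}\le\|\bar\ell_u-\bar\ell_{\tilde u}\|_4^2\,\|1/\bar\ell_u\|_2.\qquad\square$$

**Proof of Theorem 1:** We proceed in four steps.

*Step 1: two polynomials that differ only in their constant terms.* Let $\eta=\theta\epsilon$, where $0<\theta\le c_0/(r+1)$ is chosen later. Note that $\eta\le\bar g\le1$. Set $a_q=q\eta$ for $q\le j$ and $a_q=2q\bar g$ for $q>j$. Define
$$p(z)=\prod_q(z-a_q),\qquad\tilde p=p+\beta,\qquad\beta=4^{-r-1}\eta^j\bar g^{r-j}.$$
Let $\varrho_q=\eta/4$ for $q\le j$ and $\varrho_q=\eta^j\bar g^{1-j}/4$ for $q>j$. The intervals $[a_q-\varrho_q,a_q+\varrho_q]$ are disjoint, and $p$ changes sign on each. At their endpoints,
$$|p|\ge(\eta/4)^j\bar g^{r-j}>\beta\quad(q\le j),\qquad|p|\ge\varrho_q\bar g^{r-1}>\beta\quad(q>j).$$
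Hence $\tilde p$ has $r$ real roots $\tilde a_q$, with $|\tilde a_q-a_q|\le\varrho_q$.

All roots of both polynomials lie in $[0,(2r+1)\bar g]$. For each polynomial, a root with $q>j$ is at distance at least $\bar g$ from the other roots. Moreover,
$$\beta=|p(\tilde a_1)|\le|\tilde a_1-a_1|(r\eta)^{j-1}(2r\bar g)^{r-j},$$
and $|\tilde a_1-a_q|\ge3\eta/4$ for $q\ne1$. Therefore
$$\min_q|\tilde a_1-a_q|\ge c\eta.\tag{A.1}$$

*Step 2: the information in one segment.* We claim that, with $A$ free of $\theta$,
$$H^2\{Q_{T_k}(a),Q_{T_k}(\tilde a)\}\le A\theta^{2j}w_k.\tag{A.2}$$
If $T_k^{1/2}\bar g\le c_0/(2r+1)$, Lemma C.1 applies in dimension $r$. Only $e_r$ differs between $a$ and $\tilde a$, so the left side is at most $AT_k^r\beta^2\le A\theta^{2j}w_k$.

Otherwise $T_k\bar g^2\ge c$. Write $p=p_1p_2$ and $\tilde p=\tilde p_1\tilde p_2$, where the monic factors $p_1$ and $\tilde p_1$ carry the first $j$ roots. On the circle $|z|=\bar g$,
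$$|p_1|\le A\bar g^j,\qquad|\tilde p_2|\ge\bar g^{r-j},\qquad|\tilde p_2-p_2|\le A\eta^j\bar g^{r-2j}.$$
Since $\tilde p_1-p_1=\{\beta-p_1(\tilde p_2-p_2)\}/\tilde p_2$, we have $|\tilde p_1-p_1|\le A\eta^j$ on this circle. Cauchy's estimate gives
$$|e_i(a_1,\dots,a_j)-e_i(\tilde a_1,\dots,\tilde a_j)|\le A\eta^j\bar g^{i-j},\qquad i\le j.$$

A sample from $Q_{T_k}(a)$ can be produced by first applying a Haar matrix to the first $j$ coordinates and then an independent Haar matrix to all $r$ coordinates. The second operation does not increase $H^2$. By (2.3), the first $j$ roots are at most $(r+1)\eta\le c_0T_k^{-1/2}$, so Lemma C.1 applies to them. Each remaining coordinate contributes at most $AT_k\varrho_q^2$, which has the order of the term $i=1$ below. Thus
$$H^2\le A\sum_{i=1}^jT_k^i\eta^{2j}\bar g^{2i-2j}\le A(T_k\eta^2)^j\le A\theta^{2j}w_k,$$
where the last two inequalities use $T_k\bar g^2\ge c$. This proves (A.2).

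*Step 3: the factor curves.* Let $\chi_1=1$ and $\chi_2(s)=\sqrt2\cos2\pi s$. Take
$$f_{tq}=x_{tq}(\chi_1+\chi_2)+\zeta_{tq}\chi_1,$$
with independent $x_{tq}\sim N(0,1+a_q)$ and $\zeta_{tq}\sim N(0,1)$. In the basis $(\chi_1,\chi_2)$,
$$C_q=\begin{pmatrix}2+a_q&1+a_q\\1+a_q&1+a_q\end{pmatrix}.$$
Define $\tilde C$ in the same way from $\tilde a$. The distance between two such operators is twice the distance between their parameters. Hence $C,\tilde C\in\mathcal C(j,g)$ for $L\ge L_0$, and $d(C,\tilde C)\ge c\eta$ by (A.1).

The first eigengap of $C_q$ exceeds one. Its leading eigenfunction makes the angle $\frac12\arctan(2+2a_q)$ with $\chi_1$. By (A.1), the two hypotheses are therefore also $c\eta$ apart in the eigenfunction loss.

Choose $\alpha_k^*$ satisfying Assumption 1 with the prescribed column space. Use the prior $\alpha_k=\alpha_k^*O_k$, with independent Haar matrices $O_k$. The vectors $O_k\zeta_t$, $t\in I_k$, are standard normal and independent of all the $O_k$ and $x_t$. Under both hypotheses, the data are thus the same random function of the vectors $O_kx_t$.

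By (A.2) and (2.3), the two laws of the data satisfy $H^2\le A\theta^{2j}$. Fix $\theta$ so that this is at most $1/4$. Their total variation distance is then at most $1/2$, and Le Cam's two-point inequality gives the bound $c\epsilon$ for both losses.

*Step 4: discretization.* We use a perturbation that vanishes on the grid, as in Belhakem et al. (2021). Let $\chi_3(s)=\sqrt2\sin2\pi ns$, and replace $\chi_1$ by $\chi_1'=\chi_1+n^{-\kappa}\chi_3$ in $f_{tq}$. The data do not change. The new tuple $C'$ lies in $\mathcal C(j,g)$ for $L\ge L_0$, because $n^{-\kappa}\chi_3$ has bounded Hölder norm and the distances between the operators do not decrease. Its first eigengaps still exceed one.

We have $\langle C_q'\chi_1,\chi_3\rangle\ge2n^{-\kappa}$. In the basis $(\chi_1'/\|\chi_1'\|,\chi_2)$, the first diagonal entry of $C_q'$ is the larger one. Its leading eigenfunction therefore has first coordinate at least $1/\sqrt2$ in modulus, so $|\langle\phi'_{q1},\chi_3\rangle|\ge n^{-\kappa}/2$. Both inner products vanish for every $C_q$. This gives the bound $cn^{-\kappa}$ for both losses. $\square$

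We now turn to the upper bounds. The Lagrange weights that define $\Pi_\nu$ are bounded. By Taylor's formula, $\sup|\Pi_\nu x-x|\le An^{-\kappa}$ whenever $x$ has Hölder norm at most $L$. Put
$$a_q^{\nu\nu'}(v)=E\langle\Pi_\nu f_{tq},v\rangle\langle\Pi_{\nu'}f_{tq},v\rangle.$$
Applying the interpolation bound to each variable of $C_q$ gives $|a_q^{\nu\nu'}(v)-a_q(v)|\le An^{-\kappa}$. Expanding the product, we obtain for any choice of superscripts
$$\Big|\prod_q\{z-a_q^{\nu_q\nu_q'}(v)\}-P_C(z,v)\Big|\le AV_C(z,v).\tag{A.3}$$

Given the factors, the $Y_{t\nu}$ are independent, have means $N^{-1/2}\lambda_t\Pi_\nu f_t$, and satisfy $E(\|Y_{t\nu}\|^2\mid f_t)\le\|\Pi_\nu f_t\|^2+A$. Consequently,
$$EM_t(v)=N^{-1}\lambda_t\operatorname{diag}\{a_q^{12}(v)\}\lambda_t^\top,\qquad E\|M_t\|_*^2\le A.\tag{A.4}$$
Write $P^{12}(z,v)=\prod_q\{z-a_q^{12}(v)\}$. By Assumption 1, $\psi_z\{EM_t(v)\}=P^{12}(z,v)$ for every $t$.

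For both choices of $\sigma_i$ in Section 2.4, $\sigma_i$ is nonincreasing and $\sigma_i^{1/i}$ is nondecreasing in $i$. For (2.6), the latter follows from Hölder's inequality and $\sum_kw_k^2\le1$. For unknown dates it follows from $\delta\le T$.

**Lemma C.2.** *Let $M=EM_t(v)$. For any $N\times N$ matrices $W_1,\dots,W_{2r}$,*
$$\Psi_z(M+W_1,\dots,M+W_{2r})=P^{12}(z,v)+\sum_{i=1}^{2r}\ \sum_{J\subset[r],\,|J|\le i}\gamma_{iJ}(z,v)\operatorname*{Ave}_{b_1<\dots<b_i}G_{iJ}[W_{b_1},\dots,W_{b_i}].$$
*The $i$-linear form $G_{iJ}$ depends only on $\lambda_t$ and has norm at most $A$ with respect to $|\cdot|_*$. The coefficient $\gamma_{iJ}$ does not depend on $t$, and $\sigma_i|\gamma_{iJ}|\le AV_C$ for $z\in Z$ and $\|v\|\le1$.*

**Proof of Lemma C.2:** Use an orthonormal basis that begins with the columns of $N^{-1/2}\lambda_t$. In this basis $M=\operatorname{diag}(a_1^{12},\dots,a_r^{12},0,\dots,0)$. Expanding the principal minors of $M+W$ gives $\psi_z(M+W)=P^{12}+\sum_{i,J}\gamma_{iJ}G_{iJ}(W)$, where
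$$G_{iJ}(W)=\sum_{|I|=i,\ I\cap[r]=J}\det W_I,\qquad\gamma_{iJ}=(-1)^i\sum_{J'\subset[r]\setminus J,\ |J'|\le2r-i}z^{r-i-|J'|}\prod_{q\in J'}(-a_q^{12}),$$
and $W_I$ denotes a principal submatrix. Taking polar forms gives the stated identity.

By inclusion-exclusion, $G_{iJ}(W)$ is a signed sum of at most $2^r$ terms $e_i(W')$. Each $W'$ is obtained from $W$ by deleting at most $r$ rows and the matching columns, so $|W'|_*\le A|W|_*$. We have $|\operatorname{tr}(W')^h|\le|W'|_*^h$ for all $h\ge1$. Newton's identities therefore give $|G_{iJ}(W)|\le A|W|_*^i$, and the polarization formula bounds the multilinear form.

For $i>r$, we have $|\gamma_{iJ}|\le A$ and $\sigma_i\le\omega_r\le V_C$. For $i\le r$, the restriction on $|J'|$ is void, so
$$\gamma_{iJ}=(-1)^iz^{|J|-i}\prod_{q\notin J}(z-a_q^{12}).$$
Enlarge $J$ to a set $J_1\subset[r]$ of size $i$. Since all the factors are bounded,
$$|\gamma_{iJ}|\le A\sum_{J_1\subset J_2\subset[r]}n^{-\kappa(|J_2|-i)}\prod_{q\notin J_2}|z-a_q(v)|.$$
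For $i\le i'\le r$ we have $\sigma_in^{-\kappa(i'-i)}\le\max(\sigma_i^{1/i},n^{-\kappa})^{i'}\le\omega_{i'}$, which gives the last assertion. $\square$

**Lemma C.3.** *Let $G_k$ be nonrandom $i$-linear forms of norm at most $A$. Let the scalars $\Gamma_k$ and the kernels $U_{k1},\dots,U_{ki}$ be mutually independent over all indices. Suppose that for each $k$ at least one $U_{kl}$ is centered. Then*
$$E\sup_{\|v\|\le1}\Big|\sum_k\Gamma_kG_k[U_{k1}(v),\dots,U_{ki}(v)]\Big|^2\le A\sum_kE\Gamma_k^2\prod_{l=1}^iE\|U_{kl}\|_*^2.$$

**Proof of Lemma C.3:** Let $U^h$, $h\ge1$, be the matrix coefficients of a kernel $U$ in an orthonormal basis of $L^2([0,1]^2)$. The coefficients of $v\otimes v$ have squared sum at most one. By the Cauchy–Schwarz inequality, the squared supremum is at most
$$\sum_{h_1,\dots,h_i}\Big|\sum_k\Gamma_kG_k[U_{k1}^{h_1},\dots,U_{ki}^{h_i}]\Big|^2.$$
The inner summands are independent and centered. Take expectations, and use the bound on $G_k$ together with $\sum_h|U^h|_*^2=\|U\|_*^2$. $\square$

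**Lemma C.4.** *Under Assumptions 1–3, for any partition, $|E\hat P_0-P_C|\le AV_C$ and*
$$E\sup_{z\in Z,\ \|v\|\le1}|\hat P_0-E\hat P_0|^2\le A/T.$$

**Proof of Lemma C.4:** No subgrid appears twice in a product in (2.5). Conditioning on the factors therefore replaces each $y_{t\nu}^\top y_{t\nu'}$ by $\sum_q\langle\Pi_\nu f_{tq},v\rangle\langle\Pi_{\nu'}f_{tq},v\rangle$. Both the errors and the loadings disappear.

Define a linear functional on polynomials in $x$ of degree at most $r$ by $\mathcal L1=1$ and
$$\mathcal L(x_{q_1}\cdots x_{q_h})=\operatorname*{Ave}_\pi\prod_{i=1}^ha_{q_i}^{\pi(2i-1)\pi(2i)}(v).$$
Isserlis' formula writes the mean of a product in (2.5) as a sum over factor indices and pairings of the $2|\mathbf h|$ positions. A pairing contributes only if every pair has a common period and a common factor index. This condition does not involve $\pi$.

Each contribution is a product of covariances $a_q^{\pi(i)\pi(i')}$ over disjoint pairs $\{i,i'\}$. Its average over $\pi$ is $\mathcal L$ applied to the monomial obtained by replacing each such covariance by $x_q$. By Isserlis' formula again, these monomials add up to $\mu_{h_1}(x)\cdots\mu_{h_r}(x)$. Thus (2.4) gives
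$$E\hat P_0=\mathcal L\prod_q(z-x_q)=\operatorname*{Ave}_\pi\prod_q\{z-a_q^{\pi(2q-1)\pi(2q)}(v)\},$$
and (A.3) proves the first assertion.

Next, each product in (2.5) is the inner product of $v^{\otimes2|\mathbf h|}$ with a random element of $L^2([0,1]^{2|\mathbf h|})$. The squared norm of this element is at most the product of the $\|Y_{t\nu}\|^2$ involved. Its expectation is at most $A$, by conditional independence and the bounded Gaussian moments of $\|\Pi_\nu f_t\|$. Averaging over $\lfloor T/r\rfloor$ independent groups proves the second assertion. $\square$

**Lemma C.5.** *Let $C\in\mathcal C(j,g)$, $\eta>0$ and $g_1=\max(g,\eta)$. Suppose that*
$$\omega_i\le2\eta^{i\wedge j}g_1^{(i-j)_+},\qquad1\le i\le r.\tag{A.5}$$
*Then $d(\hat C,C)\le A\eta\{1+R(C)\}$.*

**Proof of Lemma C.5:** Put $\xi=1+R(C)$. Since $R(\hat C)\le\xi$,
$$|P_C-P_{\hat C}|\le\xi(V_C+V_{\hat C})\qquad\text{for }z\in Z,\ \|v\|\le1.\tag{A.6}$$

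We first choose $v$. Let $S_1,\dots,S_p$ be the nonzero pairwise differences, up to sign, among $0,C_1,\dots,C_r,\hat C_1,\dots,\hat C_r$. Then $p\le3r^2$. Take unit vectors $v_i$ with $|\langle S_iv_i,v_i\rangle|=\|S_i\|$, and let $v=p^{-1}\sum_ix_iv_i$ with $x$ uniform on $[-1,1]^p$.

As a function of $x_i$, the form $\langle S_iv,v\rangle$ is $\pm\|S_i\|p^{-2}$ times a monic quadratic. Its modulus is below $c_*\|S_i\|$ only if $x_i$ is within $p\sqrt{c_*}$ of a root, which has probability at most $2p\sqrt{c_*}$. Since $2p^2\sqrt{c_*}<1$, some $v$ with $\|v\|\le1$ satisfies $|\langle S_iv,v\rangle|\ge c_*\|S_i\|$ for all $i$.

Fix this $v$, and let $a_q$ and $\hat a_q$ be the roots of $P_C(\cdot,v)$ and $P_{\hat C}(\cdot,v)$. They lie in $[c_*,L]$. By the choice of $v$, it suffices to match them within $A\xi\eta$.

Call $\varrho>0$ *admissible* if, at every complex $z$ at distance at least $\varrho$ from all $2r$ roots,
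$$\frac{\xi V_C}{|P_C|}=\xi\sum_{J\ne\emptyset}\omega_{|J|}\prod_{q\in J}|z-a_q|^{-1}<1,\tag{A.7}$$
and the same holds for $\hat C$. We claim that the roots can then be matched within $A_1\varrho$, where $A_1=\max(4r,2L/c_*)$.

This is trivial if $\varrho>c_*/2$. Otherwise, let $\Omega$ be the union of the open discs of radius $\varrho$ about the roots. Its boundary lies in $Z$, and there (A.6) and (A.7) give $|P_C-P_{\hat C}|<|P_C|+|P_{\hat C}|$. No convex combination of the two monic polynomials therefore vanishes on the boundary. By continuity of roots, each component of $\Omega$ contains equally many roots of each polynomial. The components have diameter at most $4r\varrho$, which proves the claim.

Let $\theta=c_*/(4A_1)$ and $c_1=\theta^r2^{-r-2}$. By (A.5), $\omega_i\le2\eta g_1^{i-1}$. If $\xi\eta\ge c_1g_1$, then $\xi\omega_i\le2(\xi\eta/c_1)^i$. In this case $\varrho=2^{r+1}\xi\eta/c_1$ is admissible, and the lemma follows.

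If $\xi\eta<c_1g_1$, then $g_1=g$ and $\varrho=\theta g$ is admissible, because the sum in (A.7) is at most $2^{r+1}\xi\eta/(g\theta^r)<1$. The roots can thus be matched within $c_*g/4$. Any $j+1$ of the $a_q$ have diameter at least $c_*g$, so any $j+1$ of the $\hat a_q$ have diameter at least $c_*g/2$. Hence at most $j$ roots of either polynomial are at distance less than $c_*g/4$ from a given $z$.

For $\varrho\ge\eta$, condition (A.5) now bounds the sum in (A.7), for both polynomials, by $2^{r+1}(4/c_*)^r\xi\eta/\varrho$. Therefore $\varrho=2^{r+2}(4/c_*)^r\xi\eta$ is admissible. $\square$

**Proof of Theorem 2:** By (2.3), $w_k\le(T_k\epsilon^2)^{i\wedge j}(T_k\bar g^2)^{(i-j)_+}$ for $i\le r$. Multiplying by $w_kT_k^{-i}$ and summing gives
$$\sigma_i\le\epsilon^{i\wedge j}\bar g^{(i-j)_+}.\tag{A.8}$$
Thus (A.5) holds with $\eta=\epsilon+n^{-\kappa}$. By Lemma C.5, it remains to show that $ER(C)\le A$.

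For a segment with $T_k\ge2r$, let $W_{kb}$ be its $b$th centered block average. By (A.4) and independence, $E\|W_{kb}\|_*^2\le A/T_k$. Lemma C.2 writes $\sum_{T_k\ge2r}w_k(\hat P_k-P^{12})$ as a linear combination, with bounded coefficients, of a bounded number of terms
$$\gamma_{iJ}(z,v)\sum_{k:T_k\ge2r}w_kG^{(k)}_{iJ}[W_{kb_1}(v),\dots,W_{kb_i}(v)].$$
By Lemma C.3, the supremum over $v$ of the inner sum has second moment at most $A\sigma_i^2$. Since $\sigma_i|\gamma_{iJ}|\le AV_C$, these terms contribute at most $A$ to $ER(C)$. So do the biases $P^{12}-P_C$ and $E\hat P_0-P_C$, by (A.3) and Lemma C.4.

Finally, there are at most $T$ segments, so the Cauchy–Schwarz inequality gives
$$T^{-1/2}\sum_{k:T_k<2r}w_k\le\Big(\sum_{k:T_k<2r}w_k^2\Big)^{1/2}\le A\sigma_r\le AV_C.$$
By Lemma C.4, the fluctuation of $\hat P_0$ also contributes at most $A$. $\square$

**Proof of Theorem 3:** For the lower bound, apply Theorem 1 to a partition with all lengths in $[\delta,2\delta)$. For such a partition, $\epsilon\ge c\epsilon_\delta$.

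For the upper bound, put $\bar g=\max(g,\epsilon_\delta)$. The argument for (2.3) gives $\delta\epsilon_\delta^2\le1$ and
$$\delta/T=(\delta\epsilon_\delta^2)^j(1\wedge\delta\bar g^2)^{r-j}.$$
Since $\sigma_i^2=(\delta/T)\delta^{-i}$, inequality (A.8) holds with $\epsilon_\delta$ in place of $\epsilon$. By Lemma C.5, it again suffices to prove $ER(C)\le A$. If $\delta<16r$, this follows from Lemma C.4 and $T^{-1/2}\le A\sigma_r$.

Now let $\delta\ge16r$. Two consecutive windows span at most $\delta$ periods, so together they contain at most one break. We have $B\ge\max(2,T/\delta)$, and at least $B/3$ windows contain no break.

*Step 1: every window satisfies $E\tilde P=P^{12}$.* The blocks are independent and $\Psi_z$ is affine in each argument. Hence $E\tilde P$ is the average, over choices of one period from each core block, of (2.7) evaluated at the means $EM_t(v)$ of those periods.

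For any such choice, there is $x$ such that the first $x$ means equal a matrix $M$ and the others equal a matrix $M'$, with $\psi_z(M)=\psi_z(M')=P^{12}$. Let $p_i$ be the value of $\Psi_z$ at $i$ copies of $M$ and $D-i$ copies of $M'$. Then $p_0=p_D=P^{12}$. A term of (2.7) with block indices $b_1<\dots<b_D$ has the value
$$p_0+\sum_{i=1}^D(p_i-p_{i-1})\mathbf 1\{b_i\le x\}.$$

Fix $i$. In the first sum of (2.7), the index $b_i$ equals $D$ when $l=i$. Among the other terms of that sum, it equals $i$ in $D-i$ terms and $D+i-1$ in $i-1$ terms. In the second sum, it takes these last two values with the same multiplicities. The signed total of $\mathbf 1\{b_i\le x\}$ is therefore $\mathbf 1\{D\le x\}$ for every $i$.

The signs in (2.7) add up to one. Hence (2.7) equals $p_0+(p_D-p_0)\mathbf 1\{D\le x\}=P^{12}$.

*Step 2: the weights.* Let $\Delta_k$ be the jump of the kernel $EM_t$ within the core of window $k$, with $\Delta_k=0$ if there is none. If $\Delta_k\ne0$, the differences $\bar M_b^+-\bar M_b^-$, $b\le D$, are independent and have mean $\Delta_k$. Their centered versions have expected squared norm at most $A/\tau$. The inequality $1+\|x\|^2\le2(1+\|x+y\|^2)(1+\|y\|^2)$ then gives
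$$E\Gamma_k^2\,(1+\tau\|\Delta_k\|_*^2)^D\le A.\tag{A.9}$$
This also holds when $\Delta_k=0$, because $\Gamma_k\le1$.

A window without a break satisfies $E\Gamma_k^{-2}\le A$. By the inequality between arithmetic and harmonic means, $B/\sum_k\Gamma_k$ is at most three times the average of $\Gamma_k^{-1}$ over such windows. Thus
$$E\Big(B\Big/\sum_k\Gamma_k\Big)^2\le A.\tag{A.10}$$

*Step 3: the fluctuation.* In window $k$, write $\bar M_b=M+x_{kb}\Delta_k+W_{kb}$. Here $M$ is the mean kernel of the first core period, $x_{kb}\in[0,1]$ is nonrandom, and $W_{kb}$ is centered with $E\|W_{kb}\|_*^2\le A/\tau$.

Expand each term of (2.7) by Lemma C.2 and multilinearity. The terms that contain some $W_{kb}$ are centered, so the other terms add up to $E\tilde P_k=P^{12}$. It follows that $\tilde P_k-P^{12}$ is a linear combination, with bounded coefficients not depending on $k$, of a bounded number of terms
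$$\gamma_{iJ}(z,v)\,G_{iJ}^{(k)}[U_{k1}(v),\dots,U_{ki}(v)].$$
Each $U_{kl}$ is either $x_{kb}\Delta_k$ or $W_{kb}$, the indices $b$ are distinct, and at least one $U_{kl}$ is of the second kind. Therefore
$$\prod_lE\|U_{kl}\|_*^2\le A\tau^{-i}(1+\tau\|\Delta_k\|_*^2)^D.$$

The weight $\Gamma_k$ is independent of the core. Lemma C.3 and (A.9) give
$$E\sup_{\|v\|\le1}\Big|B^{-1}\sum_k\Gamma_kG_{iJ}^{(k)}[U_{k1}(v),\dots,U_{ki}(v)]\Big|^2\le AB^{-1}\tau^{-i}\le A\sigma_i^2.$$
Together with $\sigma_i|\gamma_{iJ}|\le AV_C$ and (A.3), this shows that $R(C)\le A+\Xi B/\sum_k\Gamma_k$ for a random variable $\Xi$ with $E\Xi^2\le A$. The Cauchy–Schwarz inequality and (A.10) give $ER(C)\le A$. $\square$

**Proof of Corollary 1:** For compact nonnegative operators, Lemmas 4.2 and 4.3 of Bosq (2000) give
$$|\hat\rho_{ql}-\rho_{ql}|\le\|\hat C_q-C_q\|,\qquad\min_\pm\|\hat\phi_{ql}\pm\phi_{ql}\|\le2\sqrt2\,\|\hat C_q-C_q\|/\Delta_{ql}.$$
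The upper bounds follow from Theorems 2 and 3. The lower bound is Theorem 1, applied for unknown dates to a partition with lengths in $[\delta,2\delta)$. $\square$
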